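# The Sharp Worst-Case Threshold for Exact Inference in an Arbitrary Latent Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a fixed number $k$ of equal clusters from pairwise affinities in $[0,1]$, when each of the $n$ entities carries an unobserved latent variable in an unknown domain. We measure the signal by the *margin* $\gamma$: the largest amount that can be subtracted from all within-cluster affinities while the true partition stays optimal in the infinite population. In the stochastic block model, $\gamma=p-q$. We prove that the balanced partition of largest within-cluster affinity is exactly correct with high probability once $\gamma\ge(1+\epsilon)\sqrt{k\log n/n}$. The latent model may change with $n$, and no condition on dimension, rank or smoothness is needed. The constant is optimal in the worst case, since below it there is a block model on which every estimator fails. We also bound the number of errors by $n e^{-(1-\epsilon)n\gamma^2/k}$ whenever $\gamma\gg\sqrt{\log\log n/n}$, and give a version for sparse graphs. The main tool is a concentration inequality that carries optimality from the population to the sample, with an error proportional to the number of misplaced entities. Polynomial time suffices at constant margin. Unless $\mathsf{NP}=\mathsf{RP}$, it does not suffice for all two-cluster models of margin at least $n^{-c}$, for any $c>0$.

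## 1 Introduction

A network records how strongly pairs of entities interact, and a basic task in its analysis is to sort the entities into groups. Most of the theory for this task is built on the stochastic block model, in which two members of a group are statistically identical. Real entities differ in many ways that are never observed. *Latent models* account for this by giving each entity a hidden variable and letting the affinity of a pair depend on both hidden variables [20].

Ke and Honorio [21] asked whether every entity can be classified correctly when the latent variables, and even their domain, are unknown. Let $p$ and $q$ be the average affinities within and across clusters. They stated that maximum likelihood succeeds when $(p-q)^2\gtrsim k\log n/n$, and that a semidefinite relaxation succeeds when $(p-q)^2\gtrsim k^2\log n/n$. In that generality both statements are false (Section 5). The question behind them remains: how much signal does exact inference need in an arbitrary latent domain?

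For models without latent variables the answer is known precisely [1, 2, 23]. Zhang and Zhou [26] found the optimal error exponent whenever *every* within-cluster edge probability exceeds *every* across-cluster one. Bickel and Chen [9] derived exact recovery from a population criterion in a fixed block model. For latent models, the available results use specific structure, such as Gaussian positions [15, 17] or positions that are observed [18]. For arbitrary kernels, there are consistency results [13] and bounds on the *value* of a partitioning objective [3, 11, 12, 25]. For Max-Cut, the optimal error $O(n^{-1/2})$ in the normalized value was obtained only recently [7, 8, 19].

In this paper we show that, once $p-q$ is replaced by the population margin $\gamma$, an arbitrary latent domain requires no more signal than the hardest block model. This holds including the leading constant. The margin is also the right quantity for this estimator: in a fixed model with $\gamma<0$, maximum likelihood fails.

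The difficulty lies in partitions at intermediate distance from the truth. At the threshold, a partition that misplaces $s$ entities is only guaranteed to lose about $s\sqrt{n\log n}$ in the objective. The interaction among those entities can be of order $s^2$, which is negligible only for $s\ll\sqrt{n\log n}$. An optimal bound on the value has additive error $n^{3/2}$, which is negligible only for $s\gg n/\sqrt{\log n}$. Between these ranges, a large interaction may almost cancel the cost of moving the entities, so we cannot lose even a constant factor in estimating it. We prove a comparison with the population whose error is $O(s\sqrt{n\log\log n})$ for all $s$ at once.

**Summary of our contributions.** Throughout, $k$ is fixed and the clusters have equal size.

- We prove that maximum likelihood achieves exact inference in every latent model with $\gamma\ge(1+\epsilon)\sqrt{k\log n/n}$ (Corollary 1). No estimator has this guarantee with $1-\epsilon$ in place of $1+\epsilon$ (Claim 1).
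- We give an exponential bound on the number of errors when the signal-to-noise ratio diverges, faster than $\log\log n$ in the dense case (Theorem 2). Under bounds on the affinities and expected degrees, it matches the optimal block model exponent, also for sparse graphs (Corollary 2).
- We prove the concentration inequality behind these results, for any bounded symmetric measurable kernel whose population optimum is the true partition (Theorem 1).
- We give a polynomial-time algorithm for constant margin, and prove NP-hardness under randomized reductions for two clusters and margin $n^{-c}$ (Claims 3 and 4).

Our thresholds are sharp in the worst case over models with a given margin. A particular model may be easier.

| Work | Model | Conclusion |
|---|---|---|
| [1, 2, 23] | Block models | Sharp threshold |
| [26] | Pointwise gap between edge probabilities | Optimal error exponent |
| [15, 17] | Gaussian latent positions, specific kernels | Exact recovery or error rates |
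| [7, 8, 19] | Arbitrary dense graphs | Max-Cut value up to $O(n^{-1/2})$ |
| This paper | Arbitrary domain and kernel, fixed $k$ | Worst-case sharp threshold and exponent |

Table 1: Comparison with earlier results.

## 2 Preliminaries

We work in the model class of [21].

**Definition 1 (Latent model).** A latent model with $k\ge2$ clusters and $n=km$ entities consists of a measurable space $\mathcal X$, distributions $P_1,\dots,P_k$ on it, and a symmetric measurable function $f:\mathcal X^2\to[0,\rho]$ with $0<\rho\le1$. The true assignment $z\in[k]^n$ is *balanced*: each cluster $S_a=\{i:z_i=a\}$ has size $m$. The latent variables $x_i\sim P_{z_i}$ are independent. Given them, the affinities $W_{ij}=W_{ji}\in[0,1]$, $i<j$, are independent. The law of $W_{ij}$ is a symmetric measurable function of $(x_i,x_j)$ and has mean $f(x_i,x_j)$.

Ke and Honorio call this property of $W$ *latent conditional independence* (LCI). The *block model* with parameters $(p_0,q_0)$ is the case in which $x_i=z_i$ and the affinities are Bernoulli, with mean $p_0$ within clusters and $q_0$ across them.

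### 2.1 Notations

Everything except $k$ may depend on $n$, and we assume $n\ge16$. The letter $C$ denotes constants that depend only on $k$. *With high probability* means with probability tending to one. The degree of entity $i$ in a set $S$ is $d_i(S)=\sum_{j\in S}W_{ij}$.

For $\sigma\in[k]^n$, let $Y_\sigma$ be the matrix with entries $\mathbf 1\{\sigma_i=\sigma_j\}$. Let $T_\sigma=\{i:\sigma_i\ne z_i\}$ and $s(\sigma)=|T_\sigma|$. The number of errors, $\operatorname{err}(\sigma)$, is the minimum of $s$ over permutations of the labels of $\sigma$.

We attach to each latent variable its cluster. Let $\Omega=[k]\times\mathcal X$, $\Omega_a=\{a\}\times\mathcal X$ and $\omega_i=(z_i,x_i)$, and put
$$\mu_a=\delta_a\otimes P_a,\qquad \mu=\sum_a\mu_a,\qquad \hat\mu=\frac1m\sum_i\delta_{\omega_i}.$$
For a signed measure $w$, we write $w(\varphi)=\int\varphi\,dw$, $|w|$ for its variation measure, and $\|w\|=|w|(\Omega)$. A *kernel* is a bounded symmetric measurable function $F$ on $\Omega^2$, and $F(\omega,w)$ and $F(w,w')$ denote its integrals. We regard $f$ as a kernel. The kernel $\chi$ equals $1$ on pairs in the same cluster and $0$ otherwise.

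**Definition 2 (Flows).** A *flow* is a tuple $v=(v_1,\dots,v_k)$ of finite nonnegative measures with $v_b(\Omega_b)=0$. The measure $v_b$ is the mass that moves to label $b$. Put
$$\bar v=\sum_b v_b,\qquad |v|=\bar v(\Omega),\qquad \partial_bv=v_b-\bar v|_{\Omega_b}.$$
We call $v$ a *population flow* if $\bar v\le\mu$, and a *circulation* if $\partial_bv(\Omega)=0$ for all $b$.

A population circulation is a randomized relabeling of the population that keeps the classes balanced. Class $b$ becomes $\mu_b+\partial_bv$. A balanced $\sigma$ defines the *sample circulation*
$$u^\sigma_b=\frac1m\sum_{i\in T_\sigma:\ \sigma_i=b}\delta_{\omega_i},\qquad |u^\sigma|=\frac{s(\sigma)}m .$$

For functions $\xi=(\xi_1,\dots,\xi_k)$ on $\Omega$, let $\nabla_b\xi$ equal $\xi_b-\xi_a$ on $\Omega_a$. Every flow satisfies
$$|\partial_bv|\le\bar v,\qquad \sum_b\|\partial_bv\|=2|v|,\qquad \sum_b\partial_bv(\xi_b)=\sum_bv_b(\nabla_b\xi).\tag{1}$$
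Let $\ell^F_b(\omega)=F(\omega,\mu_b)-F(\omega,\mu_a)$ for $\omega\in\Omega_a$. The *gain* of a flow is
$$\begin{aligned}J_F(v)&=\sum_b\big[F(\mu_b+\partial_bv,\mu_b+\partial_bv)-F(\mu_b,\mu_b)\big]\\&=2\sum_bv_b(\ell_b^F)+\sum_bF(\partial_bv,\partial_bv).\end{aligned}\tag{2}$$
Its *distance* from the truth is
$$D(v)=-J_\chi(v)=k-\sum_{a,b}\pi_{ab}^2,\qquad \pi_{ab}=(\mu_b+\partial_bv)(\Omega_a).$$
For population and sample circulations, $\pi$ is doubly stochastic. Hence $D\ge0$, with equality only when the flow permutes the labels.

**Definition 3 (Margin).** The margin of a latent model is
$$\gamma=\inf\{-J_f(v)/D(v):\ v\text{ a population circulation},\ D(v)>0\}.$$
Equivalently, it is the supremum of the numbers $t$ for which $J_{f-t\chi}\le0$ on all population circulations.

**Remark.** Relabeling uniformly at random shows that $\gamma\le p-q\le\rho$, where $p$ and $q$ are the average affinities within and across clusters. In a block model, $\gamma=p-q$. If $f\ge p_0$ within clusters and $f\le q_0$ across them, as in [26], then $\gamma\ge p_0-q_0$. A positive margin does not require any such pointwise gap.

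**Definition 4 (One-entity exponent).** For $a\ne b$, take distinct $i,j\in S_a$ and $j'\in S_b$. Define
$$\Lambda(t)=\max_{a\ne b}\ \operatorname*{ess\,sup}_{x_i}\ \log\mathbb E\Big[e^{t(W_{ij'}-W_{ij}-\ell_b^f(\omega_i))}\,\Big|\,x_i\Big],\qquad I(y)=\sup_{t\ge0}\{ty-\Lambda(t)\}.$$

Given $x_i$, the two affinities are independent and each has variance at most $\rho$. Hoeffding's lemma gives $0\le\Lambda(t)\le t^2/4$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives $\Lambda(t)\le2\rho t^2$ for $0\le t\le1$. Therefore
$$I(y)\ge\max\{y^2,\ y^2/(8\rho)\}\qquad(0\le y\le\rho).\tag{3}$$

### 2.2 LCI Concentration Inequalities

The first inequality controls the randomness of the latent variables, over a class of functions that itself depends on the sample.

Fix a kernel with $|F|\le1$, and bounded measurable functions $g_1,\dots,g_k\le0$ with $g_b=0$ on $\Omega_b$. Let $\tau=s/m$ for an integer $1\le s\le n$. For a measure $\nu$, let $K_\tau(\nu)$ be the convex set of tuples $\xi$ of the form
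$$\xi_b=\theta_b+F(\cdot,w_b),\qquad \theta_b\in[-2k\tau,2k\tau],\quad |w_b|\le\nu,\quad\|w_b\|\le2\tau .$$
Define
$$\psi_\xi=\max_b\,(2g_b+\nabla_b\xi),\qquad \Phi_\tau(\nu)=\{(\psi_\xi-\lambda)_+:\ \xi\in K_\tau(\nu),\ \lambda\ge0\},$$
and
$$\Delta_\tau=\sup\Big\{\frac1m\sum_{i\in T}\varphi(\omega_i)-\mu(\varphi):\ \varphi\in\Phi_\tau(\mu+\hat\mu),\ \mu\{\varphi>0\}\le\tau,\ |T|\le s\Big\}.$$

**Lemma 1 (Local Tail Bound).** For every $t\ge0$, with probability at least $1-e^{-t^2}$,
$$\Delta_\tau\le\frac{C\tau}{\sqrt m}\Big(\min\Big\{\sqrt{\log(ek/\tau)},\ \sqrt\tau\,\log^2n\Big\}+t\Big).$$

The second inequality controls the randomness of $W$ given the latent variables. With $e_a$ the standard basis of $\mathbb R^k$, let
$$\kappa_{ij}=\langle e_{\sigma_i}-e_{z_i},\,e_{\sigma_j}-e_{z_j}\rangle,\qquad \mathcal E(\sigma)=\sum_{i,j\in T_\sigma}\kappa_{ij}\big(W_{ij}-f(x_i,x_j)\big).$$
The diagonal entries of $W$ may be any numbers in $[0,1]$.

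**Lemma 2 (Uniform LCI Bennett Inequality).** Suppose that $\gamma>0$ and $m\gamma^2/\rho\to\infty$. For every fixed $\delta\in(0,1)$, with high probability $\mathcal E(\sigma)\le\delta\gamma m\,s(\sigma)$ for all $\sigma$.

## 3 Sharp Regime with Maximum Likelihood Estimation

We analyze the problem
$$\operatorname*{maximize}_{\sigma\in[k]^n}\ \ \langle W,Y_\sigma\rangle\qquad\text{subject to }\sigma\text{ balanced}.\tag{4}$$
Following [21], we call (4) maximum likelihood estimation (MLE), which it is in a block model with $p_0>q_0$. It uses nothing but $W$ and $k$. It achieves *exact inference* if every maximizer has $\operatorname{err}(\sigma)=0$.

**Overview of the proof.** Write $f=\gamma\chi+F$. The first part is a block model signal. For the second part the truth is optimal in the population, possibly with ties, and we must show that it stays almost optimal in the sample. We use dual variables to remove the balance constraint. A minimax argument then compares each sample circulation with the population flows of no larger mass, at a cost bounded by Lemma 1. What remains is a sum of one-entity fluctuations, as in the block model.

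Several ingredients have precedents. Choi and Wolfe [12] compare sample and population partitions through support functions, and Augeri [5] linearizes by a minimax argument. Rudelson and Vershynin [25] apply symmetrization and contraction to sampled matrices. Ghost samples for data-dependent classes appear in [16], and our nets adapt Maurey's empirical method (see [27]). The new step is to localize the comparison to flows of small mass.

### 3.1 Primal-Dual Certificates

In this subsection $F$ is a kernel with $|F|\le1$ and $J_F\le0$ on all population circulations. We first find prices under which no single move has a positive linear gain.

**Lemma 3 (Dual Prices).** There are bounded measurable functions $g_b\le0$, with $g_b=0$ on $\Omega_b$, such that
$$\sum_bv_b(\ell_b^F)=\sum_bv_b(g_b)$$
for every population circulation, and almost surely for every sample circulation.

For an arbitrary flow, define the priced gain and the imbalance by
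$$\tilde J(v)=2\sum_bv_b(g_b)+\sum_bF(\partial_bv,\partial_bv),\qquad \iota(v)=\sum_b|\partial_bv(\Omega)|.$$

**Lemma 4 (Rebalancing).** Every population flow satisfies $\tilde J(v)\le2k\,|v|\,\iota(v)$.

**Remark.** The factor $|v|$ is essential. It keeps every dual variable of order $\tau$ when the flows have mass $\tau$. We obtain it by restoring balance through *deleting* moves, which cannot lower the priced linear gain.

**Lemma 5 (Comparison with the Population).** Define $\Delta_\tau$ with the functions of Lemma 3. Almost surely, $J_F(u^\sigma)\le\Delta_\tau$ for every balanced $\sigma$ with $|u^\sigma|\le\tau$.

### 3.2 Optimality at Every Scale

Lemmas 1 and 5 give our main technical result.

**Theorem 1.** Let $F$ be a kernel with $|F|\le\rho$ and $J_F\le0$ on all population circulations. For every $t\ge0$, with probability at least $1-e^{-t^2}$, all balanced $\sigma$ satisfy
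$$J_F(u^\sigma)\le C\rho\;\frac{s(\sigma)}m\cdot\frac{\sqrt{\log\log n}+t}{\sqrt m}.$$

### 3.3 Statistical Conditions of Exact Inference

The diagonal of $W$ only adds a constant to the objective in (4). For the analysis, let $W_{ii}$ be the affinity between $x_i$ and a fresh draw from $P_{z_i}$. For $b\ne z_i$, put
$$\eta_{ib}=\frac{d_i(S_b)-d_i(S_{z_i})}m-\ell_b^f(\omega_i).$$
Conditionally on $x_i$ *alone*, this is an average of $m$ independent centered variables. Each has variance at most $2\rho$ and log moment generating function at most $\Lambda$.

**Lemma 6 (Decomposition).** Let $\gamma>0$ and $F=f-\gamma\chi$. For every balanced $\sigma$,
$$\langle W,Y_\sigma-Y_z\rangle=-\gamma m^2D(u^\sigma)+2m\sum_{i\in T_\sigma}\eta_{i\sigma_i}+m^2J_F(u^\sigma)+\mathcal E(\sigma).\tag{5}$$
If $s(\sigma)=\operatorname{err}(\sigma)$ and $\tau=s(\sigma)/m$, then $D(u^\sigma)\ge\max\{\tau,\ 2\tau(1-\tau)\}$.

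We now state the main result.

**Theorem 2.** Fix $k\ge2$ and $\epsilon\in(0,1)$. Consider any sequence of latent models with $\gamma>0$ and
$$\frac{m\gamma^2}{\rho+\rho^2\log\log n}\to\infty.\tag{6}$$
With high probability, every maximizer $\hat\sigma$ of (4) satisfies
$$\operatorname{err}(\hat\sigma)\le n\exp\big(-m\,I((1-\epsilon)\gamma)\big).$$

Taking $\rho=1$ and using (3) gives a statement that involves only the margin.

**Corollary 1 (Universal Threshold).** Fix $k\ge2$ and $\epsilon\in(0,1)$. If $\gamma>0$ and $n\gamma^2/\log\log n\to\infty$, then $\operatorname{err}(\hat\sigma)\le ne^{-(1-\epsilon)n\gamma^2/k}$ with high probability. If
$$\gamma\ge(1+\epsilon)\sqrt{\frac{k\log n}{n}},$$
then MLE achieves exact inference with high probability.

For sparse graphs we compare with a block model, whose exponent is
$$I_0=-2\log\Big(\sqrt{p_0q_0}+\sqrt{(1-p_0)(1-q_0)}\Big).$$

**Corollary 2 (Comparison with the Block Model).** Fix $k\ge2$, $B>1$ and $\epsilon\in(0,1)$. Let $0<q_0<p_0\le\min\{1/2,Bq_0\}$ and $mI_0/(1+p_0\log\log n)\to\infty$. Suppose that

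- $\gamma\ge p_0-q_0$ and $f\le Bp_0$;
- $f(\omega,\mu_a)\le p_0$ and $f(\omega,\mu_b)\le q_0$ for all $a\ne b$ and $\mu_a$-almost every $\omega$.

Then $\operatorname{err}(\hat\sigma)\le ne^{-(1-\epsilon)mI_0}$ with high probability. If $mI_0\ge(1+\epsilon)\log n$, then MLE achieves exact inference with high probability.

For $p_0=a\log n/n$ and $q_0=b\log n/n$ with constants $a>b>0$, this is the familiar condition $(\sqrt a-\sqrt b)^2>k$.

**Remark.** Changing each $P_a$ by $o(1/n)$ in total variation changes all probabilities by $o(1)$. For distributions with overlapping tails, such as Gaussians, the margin may therefore be computed after discarding tails of probability $o(1/n)$.

## 4 Additional Analysis

We now show that the preceding bounds cannot be improved in the worst case, and examine the cost of computation.

### 4.1 Impossible Regime

The next claim is the known block model lower bound [23, 26]. We include a proof for exactly balanced clusters.

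**Claim 1.** Fix $k\ge2$, $B>1$ and $\epsilon\in(0,1)$. Consider the block model with $0<q_0<p_0\le\min\{3/4,Bq_0\}$ and a uniformly random balanced $z$. If $mI_0\to\infty$ and $(1+\epsilon)mI_0\le\log n$, then every estimator makes more than $ne^{-(1+\epsilon)mI_0}$ errors with high probability.

When $p_0\le1/2$, the block model satisfies the two listed conditions of Corollary 2, so that corollary is sharp. For Corollary 1, take $p_0=(1+\gamma)/2$ and $q_0=(1-\gamma)/2$, so that $I_0=-\log(1-\gamma^2)$. Below the threshold the exponents match, and at $\gamma=(1-\epsilon)\sqrt{k\log n/n}$ no estimator achieves exact inference.

**Claim 2.** In a latent model that does not depend on $n$ and has $\gamma<0$, with high probability $z$ is not a maximizer of (4).

### 4.2 Hard Regime

The guarantee of Corollary 1 is out of reach of efficient algorithms, under a worst-case complexity assumption.

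**Claim 3.** Let $k=2$ and $c>0$. Suppose that a randomized polynomial-time algorithm achieves exact inference with probability at least $1/2$, for all large $n$, in every latent model with Bernoulli affinities and $\gamma\ge n^{-c}$. Then $\mathsf{NP}=\mathsf{RP}$.

### 4.3 Polynomial-Time Regime

At constant margin, the exhaustive sampling method of [4, 6] applies.

**Claim 4.** Fix $k\ge2$ and $\gamma_0\in(0,1]$. There is a randomized algorithm, with input $(W,k,\gamma_0)$ and running time $n^{O(1/\gamma_0^2)}$, that achieves exact inference with high probability in every latent model with $\gamma\ge\gamma_0$.

## 5 A Counterexample

The average gap $p-q$ cannot replace the margin. Let $k=2$, $\mathcal X=\{1,2\}$ and $f(x,x')=\mathbf 1\{x=x'\}$, with $P_1=(3/4,1/4)$ and $P_2=(1/4,3/4)$. Then $p=5/8$ and $q=3/8$. Relabeling every point by its latent value is balanced and raises the population objective from $5/4$ to $2$, so $\gamma<0$. By Claim 2, with high probability the truth is optimal neither for (4) nor for any relaxation of it.

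This contradicts Theorem 1 and Claim 2 of [21] as stated there. Their LCI Hoeffding inequality centers each summand at its unconditional mean, whereas Hoeffding's lemma applies at the conditional mean. For instance, $n$ copies of one fair bit are LCI given that bit, and their sum does not concentrate.

## A Proof of LCI Concentration Inequalities

We use the inequalities of Hoeffding, Bernstein, Bennett and McDiarmid in their standard forms [10]. We also use the vector contraction inequality [22]. It states that if $h_i:\mathbb R^d\to\mathbb R$ are $L$-Lipschitz for the Euclidean norm, $A\subset(\mathbb R^d)^n$, and $\zeta_i,\zeta_{il}$ are independent uniform signs, then
$$\mathbb E\sup_{y\in A}\sum_i\zeta_ih_i(y_i)\le\sqrt2\,L\ \mathbb E\sup_{y\in A}\sum_{i,l}\zeta_{il}\,y_{il}.\tag{7}$$

The suprema below are measurable. Indeed, we may assume that the $\sigma$-field is countably generated. Each $w_b$ is then described by a density in the separable space $L^1(\mu)$ and finitely many coefficients, and $\varphi$ depends continuously on these parameters in the supremum norm. Raising $\lambda$ slightly preserves the support constraint under approximation, so countably many parameters suffice.

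**Proof of Lemma 1.** Put $\beta=(4k+4)\tau$. Since $g_b\le0$ and $|\xi_b|\le(2k+2)\tau$, we have $0\le\psi_\xi\le\beta$. All our functions $\varphi$ therefore take values in $[0,\beta]$, and restricting to $\lambda\le\beta$ does not change the classes.

Let $(\omega_i')$ be an independent copy of the sample, with empirical measure $\hat\mu'$ and expectation $\mathbb E'$. Put $\nu=\mu+\hat\mu+\hat\mu'$, which has mass $3k$, and $\Phi=\Phi_\tau(\nu)$. The class $\Phi$ contains $\Phi_\tau(\mu+\hat\mu)$ and is unchanged when any $\omega_i$ is swapped with $\omega_i'$.

*Step 1: contraction.* Since $\varphi\ge0$ and $\mathbb E'\hat\mu'=\mu$, we have $\Delta_\tau\le\mathbb E'\sup_{\Phi}(\hat\mu-\hat\mu')(\varphi)$. Random swaps give
$$\mathbb E\Delta_\tau\le\frac2m\,\mathbb E\sup_{\varphi\in\Phi}\sum_i\zeta_i\varphi(\omega_i).$$
Condition on both samples. The value $\varphi(\omega_i)$ is a $\sqrt3$-Lipschitz function of $(\xi_1(\omega_i),\dots,\xi_k(\omega_i),\lambda)$, so (7) applies. The constants $\theta_b$ and $\lambda$ contribute at most $C\tau\sqrt n$ to its right side. Each $w_b$ contributes $C\,\mathbb E\sup_w w(R)$, where $R(y)=\sum_i\zeta_iF(\omega_i,y)$. For any $L>0$,
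$$w(R)\le2\tau L+\nu\big((|R|-L)_+\big),\qquad \mathbb E(|R(y)|-L)_+\le\sqrt{2\pi n}\,e^{-L^2/(2n)}.$$
Taking $L=\sqrt{2n\log(ek/\tau)}$ yields
$$\mathbb E\Delta_\tau\le C\tau\sqrt{\log(ek/\tau)/m}.\tag{8}$$

*Step 2: nets.* Fix both samples, and measure distance by the supremum norm on their $2n$ points. We show that, for $1/n\le r\le1$, the class $\Phi$ has a $\beta r$-net of size at most $\exp(H/r^2)$, where $H=C\log^2n$ with $C\ge1$.

Let $M=\lceil C_1r^{-2}\log n\rceil$ for a large constant $C_1$, and $N=\lceil3kM/\tau\rceil$. Draw $y_1,\dots,y_N$ from $\nu/(3k)$ and $U_1,\dots,U_N$ uniformly from $[0,1]$, all independently. Given $w=\alpha\nu$ with $|\alpha|\le1$ and $\|w\|\le2\tau$, set
$$a_l=\operatorname{sign}(\alpha(y_l))\,\mathbf 1\{U_l\le|\alpha(y_l)|\},\qquad \hat F_w=\frac{3k}N\sum_la_lF(\cdot,y_l).$$
Then $\mathbb E\hat F_w=F(\cdot,w)$ and $\mathbb E\sum_l|a_l|\le3M$. By Bernstein's inequality, the error of $\hat F_w$ at a given point exceeds $r\tau$ with probability at most $2e^{-r^2M/8}$. Hence, with probability at least $1/2$, the error is at most $r\tau$ at all $2n$ points and at most $12M$ of the $a_l$ are nonzero.

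Take a finite family of functions $F(\cdot,w)$ with pairwise distances greater than $2r\tau$. Some outcome of $(y_l,U_l)$ works for at least half of its members, and these have distinct vectors $(a_l)$. The family therefore has at most $2(2N+1)^{12M}$ members. Since $N\le n^C$, a maximal such family is a $2r\tau$-net of logarithmic size at most $Cr^{-2}\log^2n$. Use one such net for each $w_b$, and $r\tau$-nets for the $\theta_b$ and for $\lambda$. This approximates $\varphi$ within $7r\tau\le\beta r$, as required.

*Step 3: chaining from below.* We prove that
$$\mathbb E\Delta_\tau\le C\beta\sqrt s\,\log^2n/m\le C\tau\sqrt{\tau/m}\,\log^2n.\tag{9}$$
If $s\le H$, this follows from $\Delta_\tau\le\beta s/m$. Otherwise let $j_*$ be the least integer with $4^{j_*}H\ge s$. Then $j_*\le\log n$ and $2^{-j_*}\ge1/n$.

Fix the pairs $\{\omega_i,\omega'_i\}$ and order each by an independent fair coin. This preserves the joint law and the class $\Phi$. For $\varphi\in\Phi$ and $0\le j\le j_*$, let $\tilde\varphi_j$ be a nearest point in the $\beta2^{-j}$-net, and put $\varphi_j=(\tilde\varphi_j-3\beta2^{-j})_+$. On the $2n$ points,
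$$(\varphi-4\beta2^{-j})_+\le\varphi_j\le(\varphi-2\beta2^{-j})_+ .$$
Thus $0=\varphi_0\le\varphi_1\le\dots\le\varphi_{j_*}\le\varphi$. The increment $h_j=\varphi_j-\varphi_{j-1}$ satisfies
$$0\le h_j\le b_j\mathbf 1\{\varphi>0\},\qquad b_j=8\beta2^{-j},$$
and it ranges over at most $\exp(2\cdot4^jH)$ functions.

For one such increment, let $A=\sum_ih_j(\omega_i)$ and $A'=\sum_ih_j(\omega'_i)$. The sum $A+A'$ does not depend on the coins. With $L_j=3\cdot4^jH$, Hoeffding's inequality gives
$$A-A'\le\sqrt{2L_jb_j(A+A')}$$
with probability at least $1-e^{-L_j}$. Let $N'(\varphi)=\#\{i:\varphi(\omega_i')>0\}$, so that $A'\le b_jN'(\varphi)$. Solving for $A-A'$, we get
$$A-A'\le2L_jb_j+2\sqrt{L_jb_jA'}\le C\beta\Big(2^jH+\sqrt{HN'(\varphi)}\Big).$$
By a union bound, this holds for all $1\le j\le j_*$ and all $\varphi$ with probability at least $1-1/n$.

For $|T|\le s$, we also have $\sum_{i\in T}(\varphi-\varphi_{j_*})(\omega_i)\le4\beta2^{-j_*}s\le4\beta\sqrt{sH}$. Sum over $j$, and use $0\le\varphi_{j_*}\le\varphi$ and $2^{j_*}H\le2\sqrt{sH}$. For a suitable constant $C_2$, it follows that
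$$\Gamma=\sup_{\varphi\in\Phi,\ |T|\le s}\Big\{\sum_{i\in T}\varphi(\omega_i)-\sum_i\varphi(\omega_i')-C_2\beta\log^2n\,\big(\sqrt s+\sqrt{N'(\varphi)}\big)\Big\}$$
is nonpositive with probability at least $1-1/n$. Since $\Gamma\le\beta n$ always, $\mathbb E\Gamma\le\beta$.

Now fix the original sample and a function $\varphi$ that is admissible for $\Delta_\tau$. Then $\mathbb E'N'(\varphi)=m\,\mu\{\varphi>0\}\le s$. Averaging over the second sample and using Jensen's inequality gives
$$m\Delta_\tau\le\mathbb E'\Gamma+2C_2\beta\sqrt s\log^2n,$$
which proves (9).

*Step 4: bounded differences.* Replace one point $\omega_j$, and take $(\xi,\lambda,T)$ admissible for the old sample. Write $w_b=\alpha_b(\mu+\hat\mu)$ with $|\alpha_b|\le1$, and subtract $\alpha_b(\omega_j)\delta_{\omega_j}/m$ from $w_b$. This does not increase $\|w_b\|$, and it changes $\xi_b$ by at most $1/m$. Raise $\lambda$ by $2/m$.

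The resulting function $\varphi^-$ satisfies $\varphi-4/m\le\varphi^-\le\varphi$ and is admissible for the new sample. With the set $T\setminus\{j\}$, the objective falls by at most $(\beta+4\tau)/m$. By symmetry, $\Delta_\tau$ changes by at most $C\tau/m$. McDiarmid's inequality, together with (8) and (9), completes the proof. $\square$

**Proof of Lemma 2.** Condition on the latent variables and fix $\sigma$ with $s(\sigma)=s\ge1$. Put $y=\delta\gamma ms/2$. The diagonal terms of $\mathcal E(\sigma)$ sum to at most $2s$. This is at most $y$ for large $n$, because $m\gamma\ge m\gamma^2/\rho\to\infty$.

The rest is a sum over $i<j$ of independent centered terms, bounded by $4$ in absolute value, with total variance at most $8\rho s^2$. By Bennett's inequality and the bound $(1+x)\log(1+x)-x\ge\frac x2\log(1+x)$, it exceeds $y$ with probability at most
$$\exp\Big(-\frac y8\log\Big(1+\frac{\delta\gamma}{4k\rho}\cdot\frac ns\Big)\Big)\le\exp\Big(-\frac{\delta^2m\gamma^2}{64k\rho}\,s\log\Big(1+\frac ns\Big)\Big).$$
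Here we used $\log(1+ax)\ge a\log(1+x)$ for $0\le a\le1$. There are at most $(ekn/s)^s\le\exp(Cs\log(1+n/s))$ choices of $\sigma$. The sum of the failure probabilities over $\sigma$ and $s$ therefore tends to zero. $\square$

## B Proofs for Sharp Regime with Maximum Likelihood Estimation

**Proof of Lemma 3.** Give the arc $a\to b$ of the complete digraph on $[k]$ the weight $c_{ab}=\operatorname{ess\,sup}_{\mu_a}\ell_b^F$. We claim that no cycle has positive weight.

Fix a simple cycle and $\delta>0$. For each of its arcs $a\to b$, let $v_b$ be $t$ times $\mu_a$ conditioned on $\{\ell_b^F\ge c_{ab}-\delta\}$, and let the other $v_b$ be zero. For small $t$ this is a population circulation. By (2),
$$0\ge J_F(v)\ge2t\sum_{a\to b}(c_{ab}-\delta)-Ct^2 .$$
Dividing by $t$ and letting $t\to0$ and then $\delta\to0$ proves the claim.

Let $\phi_b$ be the largest weight of a walk, possibly empty, that ends at $b$. It is finite, and $c_{ab}\le\phi_b-\phi_a$. Put $g_b=\min\{0,\ell_b^F-\nabla_b\phi\}$. Then $g_b=\ell_b^F-\nabla_b\phi$ holds $\mu$-almost everywhere, and hence almost surely at every $\omega_i$. By (1), $\sum_bv_b(\nabla_b\phi)=0$ for every circulation. $\square$

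**Proof of Lemma 4.** The numbers $v_b(\Omega_a)$ form a flow on the complete digraph. Decompose it into cycles and simple paths from sources to sinks. The paths have total weight $\iota(v)/2$, and each has fewer than $k$ arcs. Delete them by scaling down the measures $v_b|_{\Omega_a}$. This leaves a population circulation $v'\le v$ with $|v-v'|\le k\,\iota(v)/2$.

Lemma 3 gives $\tilde J(v')=J_F(v')\le0$. Since $g_b\le0$, the relations (1) give
$$\tilde J(v)-\tilde J(v')\le\sum_b\|\partial_b(v-v')\|\,\|\partial_b(v+v')\|\le4|v-v'|\,|v|\le2k|v|\,\iota(v).\qquad\square$$

**Proof of Lemma 5.** Let $u=u^\sigma$, and let $V$ be the set of population flows of mass at most $\tau$. For $v\in V$ and $\xi\in K_\tau(\mu+\hat\mu)$, define
$$\mathcal L(v,\xi)=\sum_b(u_b-v_b)(2g_b+\nabla_b\xi).$$
Given $v$, choose
$$\xi_b=F(\cdot,\partial_bu+\partial_bv)-2k\tau\operatorname{sign}(\partial_bv(\Omega)).$$
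By (1), this tuple lies in $K_\tau(\mu+\hat\mu)$. Since $F$ is symmetric and $u$ is a circulation,
$$\mathcal L(v,\xi)=\tilde J(u)-\tilde J(v)+2k\tau\,\iota(v)\ge J_F(u),$$
where the inequality follows from Lemmas 3 and 4.

Identified with its densities, $V$ is a convex, weakly compact subset of $L^2(\mu)^k$. The function $\mathcal L$ is affine in each argument and weakly continuous in $v$. Fan's minimax theorem [14] allows the minimum and the supremum to be exchanged for a function on a product of convex sets that is concave in the maximized variable and convex and lower semicontinuous in the minimized one, if the latter ranges over a compact set. Hence
$$J_F(u)\le\min_v\sup_\xi\mathcal L(v,\xi)=\sup_\xi\min_v\mathcal L(v,\xi).$$

Fix $\xi$. Let $\lambda=\inf\{t\ge0:\mu\{\psi_\xi>t\}\le\tau\}$ and $\varphi=(\psi_\xi-\lambda)_+$. Then $\mu\{\varphi>0\}\le\tau$, and if $\lambda>0$ then $\mu\{\psi_\xi\ge\lambda\}\ge\tau$. Let $v$ move all of $\{\psi_\xi>\lambda\}$. If $\lambda>0$, let it also move the fraction of $\{\psi_\xi=\lambda\}$ that brings its mass to $\tau$. Send each moved point to a label attaining the maximum in $\psi_\xi$. Then
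$$\sum_bv_b(2g_b+\nabla_b\xi)=\lambda\tau+\mu(\varphi),\qquad \sum_bu_b(2g_b+\nabla_b\xi)\le\lambda\tau+\frac1m\sum_{i\in T_\sigma}\varphi(\omega_i).$$
Subtracting gives $\mathcal L(v,\xi)\le\Delta_\tau$. $\square$

**Proof of Theorem 1.** By scaling, we may take $\rho=1$. The minimum in Lemma 1 is at most $C\sqrt{\log\log n}$: use its second term if $\tau\le\log^{-4}n$ and its first term otherwise. Apply that lemma for $s=n$ and for every power of two below $n$, with $t+C\sqrt{\log\log n}$ in place of $t$. The total failure probability is at most $e^{-t^2}$. For each balanced $\sigma\ne z$, one of these values of $s$ lies in $[s(\sigma),2s(\sigma)]$. Lemma 5 now gives the result. $\square$

**Proof of Lemma 6.** Expand $(Y_\sigma)_{ij}=\langle e_{\sigma_i},e_{\sigma_j}\rangle$ around $z$ to get
$$\langle W,Y_\sigma-Y_z\rangle=2\sum_{i\in T_\sigma}\big(d_i(S_{\sigma_i})-d_i(S_{z_i})\big)+\sum_{i,j\in T_\sigma}\kappa_{ij}W_{ij}.$$
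By (2),
$$m^2J_f(u^\sigma)=2m\sum_{i\in T_\sigma}\ell^f_{\sigma_i}(\omega_i)+\sum_{i,j\in T_\sigma}\kappa_{ij}f(x_i,x_j).$$
Subtract, and use $J_f=J_F-\gamma D$, to obtain (5).

Equations (1) and (2) give $D(u^\sigma)\ge2\tau-\sum_b\|\partial_bu^\sigma\|^2\ge2\tau-2\tau^2$. If $s(\sigma)=\operatorname{err}(\sigma)$, then $\langle\pi,\Pi\rangle\le k-\tau$ for every permutation matrix $\Pi$. By Birkhoff's theorem, $\pi$ is a convex combination of such matrices. Thus $\langle\pi,\pi\rangle\le k-\tau$, which means $D(u^\sigma)\ge\tau$. $\square$

**Proof of Theorem 2.** Put $\delta=\epsilon/4$. The kernel $F=f-\gamma\chi$ satisfies the hypotheses of Theorem 1. Apply that theorem with $t=\sqrt{\log\log n}$, together with Lemma 2. By (6), with high probability
$$m^2J_F(u^\sigma)+\mathcal E(\sigma)\le2\delta\gamma m\,s(\sigma)\qquad\text{for all balanced }\sigma.$$
Let $\sigma$ be any maximizer, with labels permuted so that $s=s(\sigma)=\operatorname{err}(\sigma)$. The left side of (5) is nonnegative, so
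$$\sum_{i\in T_\sigma}\eta_{i\sigma_i}\ge\frac{\gamma m}2D(u^\sigma)-\delta\gamma s.\tag{10}$$

First use $D\ge s/m$. The right side of (10) is then at least $\gamma s/4$, and the Cauchy–Schwarz inequality gives $s\le16\gamma^{-2}\sum_{i,b}\eta_{ib}^2$. The last sum has expectation at most $2k^2\rho$. By (6) and Markov's inequality, with high probability all maximizers have $s\le\delta m$.

Next use $D\ge2(1-\delta)s/m$. The right side of (10) is then at least $(1-\epsilon/2)\gamma s$. With $y=(1-\epsilon)\gamma$, this gives
$$s\le\frac2{\epsilon\gamma}\sum_{i,b}(\eta_{ib}-y)_+ .\tag{11}$$
Take $t>0$ with $E_t=ty-\Lambda(t)>0$. Since $x_+\le e^{mtx}/(mt)$ and $E_t\le ty$,
$$\mathbb E(\eta_{ib}-y)_+\le\frac{e^{-mE_t}}{mt}\le\frac{y\,e^{-mE_t}}{mE_t}.$$
Let $E_t$ tend to $I(y)$. If $I(y)=\infty$, the right side of (11) vanishes almost surely. Otherwise its expectation is at most
$$\frac{2k}{\epsilon\,mI(y)}\cdot ne^{-mI(y)}.$$
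By (3) and (6), $mI(y)\to\infty$. Markov's inequality completes the proof. $\square$

**Proof of Corollary 1.** Apply Theorem 2 with $\rho=1$ and a smaller value of $\epsilon$, and use $I(y)\ge y^2$. Under the second hypothesis the resulting bound is less than one. $\square$

**Proof of Corollary 2.** Let $t_0=\frac12\log\frac{p_0(1-q_0)}{q_0(1-p_0)}$. For $q_0<p_0\le\min\{3/4,Bq_0\}$ we have, with constants depending on $B$,
$$I_0\asymp\frac{(p_0-q_0)^2}{p_0},\qquad t_0\lesssim\frac{p_0-q_0}{p_0}.\tag{12}$$
The first relation holds because $e^{-I_0/2}\ge1/4$ and
$$2(1-e^{-I_0/2})=(\sqrt{p_0}-\sqrt{q_0})^2+(\sqrt{1-p_0}-\sqrt{1-q_0})^2 .$$
The second follows from $\log(1+x)\le x$. In particular, (6) holds with $\rho=\min\{1,Bp_0\}$.

By convexity, a variable in $[0,1]$ with mean $r$ has centered log moment generating function at most $h_r(t)=\log(1-r+re^t)-rt$. This is concave in $r$, with its maximum at $r_*(t)=1/t-1/(e^t-1)$. For $t>0$,
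$$\frac1{1+e^t}\le r_*(t)\le\frac12\le r_*(-t).$$
These inequalities follow from $\sinh t\ge t$, $\tanh(t/2)\le t/2$ and $r_*(-t)=1-r_*(t)$.

Since $p_0\le1/2$, we have $q_0\le1/(1+e^{t_0})$. Thus $h_r(t_0)$ increases on $[0,q_0]$ and $h_r(-t_0)$ increases on $[0,p_0]$. It follows that
$$\Lambda(t_0)\le h_{q_0}(t_0)+h_{p_0}(-t_0)=t_0(p_0-q_0)-I_0 .$$
By (12), $I((1-\epsilon')\gamma)\ge I_0-\epsilon't_0(p_0-q_0)\ge(1-O(\epsilon'))I_0$. Apply Theorem 2 with a sufficiently small $\epsilon'$. $\square$

## C Proofs for Additional Analysis

### C.1 Proof of Claim 1

Put $h=\lceil me^{-\epsilon mI_0/2}\rceil$, $\alpha=e^{-(1+\epsilon/4)mI_0}$ and $N=ne^{-(1+\epsilon)mI_0}\ge1$. Then $h=o(m)$, $hI_0\to0$ and $h\alpha/N\to\infty$. Let $U$ consist of $h$ random entities from $S_1$ and $h$ from $S_2$. Reveal $U$ and all labels outside it.

For $i\in U$, the affinities from $i$ to the complement of $U$ have law $Q_1$ or $Q_2$, according to $z_i$. Let $\tilde Q$ be the probability distribution proportional to $\sqrt{Q_1Q_2}$, and let $L=\frac12\log(Q_1/Q_2)$. Under $\tilde Q$, the variable $L$ is $t_0$ times the difference of two independent binomials, each with $m-h$ trials and the same success probability in $[q_0,p_0]$. So $\mathbb E_{\tilde Q}L^2=O(mI_0)$ by (12). By Jensen's inequality,
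$$\sum\min\{Q_1,Q_2\}=e^{-(m-h)I_0}\,\mathbb E_{\tilde Q}e^{-|L|}\ge e^{-mI_0-O(\sqrt{mI_0})}\ge\alpha .$$
We can therefore write $Q_a=\alpha Q_0+(1-\alpha)Q_a'$ for $a=1,2$. Generate each row by first tossing an independent coin, and let $E\subset U$ be the set of entities whose row is drawn from $Q_0$.

Reveal $E$, the labels outside $E$, and all affinities except those between $E$ and $U$. Given this information, the labels on $E$ are uniform among those with the correct two counts. With high probability both counts are $(1+o(1))h\alpha$, so there are $2^{(1-o(1))|E|}$ possibilities.

At most $2h|E|$ affinities remain. Comparing each with a Bernoulli$(q_0)$ variable bounds their mutual information with the labels by
$$2h|E|\,\frac{(p_0-q_0)^2}{q_0(1-q_0)}=o(|E|).$$
Since $N=o(|E|)$, any fixed output is within $N$ errors of at most $e^{o(|E|)}$ of the possibilities, even allowing label permutations. Fano's inequality bounds the probability of making at most $N$ errors by
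$$\frac{o(|E|)+\log2}{(1-o(1))|E|\log2}\to0.\qquad\square$$

### C.2 Proof of Claim 2

Choose a population circulation with $J_f(v)>0$. Independently move each entity $i$ to label $b$ with probability $(dv_b/d\mu)(\omega_i)$, and call the result $\sigma$. The variable $\langle W,Y_\sigma-Y_z\rangle$ has mean $m^2J_f(v)+O(n)$. Its variance is $O(n^3)$, because terms on disjoint pairs are independent.

With high probability all classes of $\sigma$ have size $m+O(n^{2/3})$. Restoring balance then changes the objective by $O(n^{5/3})$. The resulting balanced assignment beats $z$ with high probability. $\square$

### C.3 Proof of Claim 3

We solve Max-Cut on a connected graph with $N$ vertices and $M$ edges. Give each edge the weight $2M^2$ plus an independent uniform element of $[2M]$. Every cut of maximum weight is then a maximum cut. By the isolation lemma [24], with probability at least $1/2$ there is only one cut of maximum weight. Assume this event. Since the graph is connected, this cut determines a vector $y^*\in\{\pm1\}^N$ up to sign.

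Let $A$ be the weighted adjacency matrix and $B$ the least power of two bounding its entries. Define
$$\mathcal X=[N]\times\{\pm1\},\qquad f\big((i,a),(j,b)\big)=\frac12-\frac{ab\,A_{ij}}{2B}.$$
Let $P_1$ be uniform on the points $(i,y_i^*)$, and $P_2$ uniform on the points $(i,-y^*_i)$.

We bound the margin. For a population circulation $v$, let $h(x)$ be the probability that $x$ receives label $1$. Put $y_i=h(i,1)-h(i,-1)$ and $r=\langle y,y^*\rangle/N$. Direct substitution gives
$$D(v)=1-r^2,\qquad -J_f(v)=\frac{y^\top Ay-y^{*\top}Ay^*}{BN^2}.$$
Round $y$ to independent signs $\hat y_i$ with means $y_i$. Since $A$ has integer entries and zero diagonal, the numerator is at least $4\,\mathbb P\{\hat y\ne\pm y^*\}$. Also,
$$\mathbb P\{\hat y\ne\pm y^*\}\ge\frac1{N(N-1)}\sum_{i\ne j}\frac{1-y_iy_i^*y_jy_j^*}2\ge\frac{1-r^2}2 .$$
Hence $\gamma\ge2/(BN^2)$.

Choose an even $n\ge N^2$, polynomial in $N$, with $2/(BN^2)\ge n^{-c}$. Draw $n$ independent uniform points of $\mathcal X$ and generate $W$. This does not require knowing $y^*$. With probability $\Omega(n^{-1/2})$ the true labels are balanced, and given the labels, $W$ then follows our latent model. With high probability every vertex of the graph occurs in the sample, and exact inference then reveals $\pm y^*$. Repeating the whole procedure $O(n)$ times and keeping the best cut finds a maximum cut with high probability. $\square$

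### C.4 Proof of Claim 4

Choose $\lceil C\gamma_0^{-2}\log n\rceil$ random seed entities. Try every labeling of them that uses each label at least twice. For each such labeling, let $\hat f_{ib}$ be the average affinity between $i$ and the seeds other than $i$ with label $b$. Find a balanced $\sigma$ that maximizes $\sum_i\hat f_{i\sigma_i}$, which is an assignment problem. Output the candidate with the largest value of $\langle W,Y_\sigma\rangle$. The running time is $n^{O(1/\gamma_0^2)}$.

With high probability, each cluster contains at least a $1/(2k)$ fraction of the seeds. For their true labeling, Hoeffding's inequality conditionally on $x_i$ then gives $|\hat f_{ib}-f(\omega_i,\mu_b)|\le\gamma_0/4$ for all $i$ and $b$, with high probability.

Lemma 3, applied to $f-\gamma\chi$, gives $\sum_{i\in T_\sigma}\ell^f_{\sigma_i}(\omega_i)\le-\gamma s(\sigma)$ for every balanced $\sigma$. Therefore
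$$\sum_i(\hat f_{i\sigma_i}-\hat f_{iz_i})\le-\gamma_0s(\sigma)/2,$$
so $z$ is one of the candidates. By Corollary 1, with high probability it beats every other balanced partition, and the algorithm returns it up to a permutation of the labels. $\square$
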